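# Worst-Case Anytime Curves for Formal Feature Attribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Formal feature attribution (FFA) scores a feature by the share of abductive explanations (AXp's) that use it. It is approximated in practice by enumerating AXp's together with contrastive explanations (CXp's) and stopping early. Such algorithms are compared by plotting their progress against the elapsed fraction $t$ of a complete run. This paper asks which curve an algorithm can *guarantee*, when time is counted in enumeration steps.

The answer depends on the number $m$ of features and the ratio $\rho$ of CXp's to AXp's. If $\rho$ is unbounded but subexponential, nothing can be guaranteed: at any fixed $t<1$, no randomized algorithm asymptotically beats assigning $1/2$ to every feature. Surprisingly, a guarantee reappears when the ratio is larger still. If $\rho=2^{\beta m}$, with $0<\beta<1$ and $1/\beta$ not an integer, the best expected fraction of AXp's found by time $t$ tends to exactly $t^{\lfloor 1/\beta\rfloor}$. This also determines the best FFA error within a factor of two. The optimum is attained by a new anytime algorithm that combines multiplicative weights with random priorities.

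## 1 Introduction

A user of a classifier often wants to know how much each feature mattered to a prediction. Formal explainability approaches this through AXp's, the minimal sets of features that force the prediction (Shih, Choi, and Darwiche 2018; Ignatiev, Narodytska, and Marques-Silva 2019). The frequency of a feature among all AXp's is its formal feature attribution (Yu, Ignatiev, and Stuckey 2023; Biradar et al. 2023).

AXp's are usually enumerated by the MARCO algorithm (Liffiton et al. 2016), which relies on their duality with CXp's (Ignatiev et al. 2020). A complete run lists both families and can be very long. Yu, Farr, Ignatiev, and Stuckey (2023) therefore proposed an anytime variant that changes its target from CXp's to AXp's during the run. They evaluate it by plotting, among other metrics, the FFA error and the number of AXp's against normalized time. Their evidence for early convergence is experimental, which raises a question: *what are the best such curves that can be promised in advance?*

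The cost of a complete run is well understood from work on identifying monotone functions (Bioch and Ibaraki 1995; Gunopulos et al. 2003). The closest result for partial runs is the lower bound of Angluin (1988), who hides one term of a monotone DNF among exponentially many maximal false points. Her argument limits the probability of finding that term by time $t$ to about $t$. It does not say whether this can be achieved in general. Clinch et al. (2026) speed up approximate counting by combining enumeration with sampling, but their saving is relative to an a priori bound on the number of solutions. Here we compare with the length of the run on the instance at hand. We know of no earlier determination of the optimal curve.

This paper makes two contributions. First, it constructs classifiers in which almost all AXp's stay hidden until $k$ separate searches have all succeeded, and success in any single search cannot be recognized. This limits every algorithm to the curve $t^k$, with $k$ about $m/\log\rho$ once $\rho$ is large enough. Second, it gives an algorithm that matches this exponent on every classifier with that ratio. The algorithm uses multiplicative reweighting, in the spirit of Littlestone (1988) and Clarkson (1995), to make the discovery of each AXp depend on only a few random choices.

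## 2 Preliminaries

Logarithms are to base 2, and asymptotic notation refers to $m\to\infty$.

### 2.1 Formal Explainability

An *instance* consists of a nonconstant classifier $\kappa$ on a set $\mathcal F$ of $m$ features and a point $\mathbf v$. A set $S\subseteq\mathcal F$ is *sufficient* if $\kappa(\mathbf x)=\kappa(\mathbf v)$ whenever $\mathbf x$ agrees with $\mathbf v$ on $S$.

An AXp is a minimal sufficient set. A CXp is the complement of a maximal insufficient set. Every AXp meets every CXp. We denote the two families by $\mathbb A$ and $\mathbb C$, and put
$$A=|\mathbb A|,\qquad C=|\mathbb C|,\qquad N=A+C.$$
We call $C/A$ the *imbalance* of the instance.

### 2.2 Formal Feature Attribution

The attribution of feature $i$ is $\mathrm{ffa}(i)=|\{X\in\mathbb A:i\in X\}|/A$. Suppose an algorithm has collected $\mathbb A'\subseteq\mathbb A$ and reports an estimate $y\in[0,1]^{\mathcal F}$. Its *coverage* and *error* are
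$$\mathrm{cov}=\frac{|\mathbb A'|}{A},\qquad \mathrm{err}=\frac1m\sum_{i\in\mathcal F}|y_i-\mathrm{ffa}(i)|.$$

The *empirical estimate* takes $y_i$ to be the frequency of $i$ in $\mathbb A'$, or $1/2$ if $\mathbb A'$ is empty. Since $\mathrm{ffa}(i)$ is a weighted average of the frequencies in $\mathbb A'$ and $\mathbb A\setminus\mathbb A'$, this estimate satisfies
$$|y_i-\mathrm{ffa}(i)|\le 1-\mathrm{cov}\quad\text{for every } i. \tag{1}$$

### 2.3 Computing FFA

Algorithms access the instance only through an *explanation oracle*. A call on $S$ returns an AXp contained in $S$ if $S$ is sufficient, and a CXp disjoint from $S$ otherwise. The oracle may return any valid answer, but it does not see the algorithm's private random choices. One iteration of MARCO, in either phase, is one call. A call also reveals whether $S$ is sufficient, so it is at least as informative as an entailment query.

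A set is *open* if it contains no known AXp and meets every known CXp. A maximal open set is a *candidate*. We use three standard facts.

* A call on an open set returns a new explanation.
* Every unknown AXp is open, as is the complement of every unknown CXp. Hence an algorithm that calls only open sets finishes after exactly $N$ calls.
* A call on an insufficient candidate $Z$ returns $\mathcal F\setminus Z$. Indeed, the complement of the returned CXp is open and contains $Z$.

### 2.4 Anytime Curves

*Time* $t\in[0,1]$ means the moment after $\lceil tN\rceil$ calls. Let $\mathcal I(m,\rho)$ be the set of instances with $m$ features and imbalance in $[\rho,4\rho]$. Define
$$\mathrm{Cov}(m,\rho,t)=\sup\,\inf\ \mathbb E[\mathrm{cov}],\qquad \mathrm{Err}(m,\rho,t)=\inf\,\sup\ \mathbb E[\mathrm{err}].$$
Both are evaluated at time $t$. The outer optimum is over randomized algorithms. The inner one is over instances in $\mathcal I(m,\rho)$ and their oracles.

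## 3 Anytime Guarantees for Formal Feature Attribution

After $q$ calls on open sets, only $N-q$ explanations are missing. Thus every version of MARCO satisfies
$$1-\mathrm{cov}\le (N-q)/A. \tag{2}$$
On $\mathcal I(m,\rho)$, the error at time $t$ is therefore at most $(1-t)(1+4\rho)$. This is useful when $\rho$ is bounded. For growing $\rho$, Section 3.1 limits what any algorithm can do, and Section 3.2 gives an algorithm to compare with that limit.

### 3.1 Early Approximation is Hard

**Theorem 1.** *Fix $\gamma>0$. Let $\rho=\rho(m)$ and the integer $k=k(m)\ge1$ satisfy*
$$k\log\rho\le(1-\gamma)m,\qquad k=o\big(\sqrt{m/\log m}\big),\qquad k=o(\rho).$$
*For large $m$, there is a distribution over instances in $\mathcal I(m,\rho)$ and their oracles with the following property. For every algorithm and every $t\in[0,1]$, with probability at least $1-t^k-o(1)$,*
$$\mathrm{cov}=o(1)\quad\text{and}\quad \mathrm{err}\ge \tfrac12-o(1)\quad\text{at time } t.$$
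*The $o(1)$ terms do not depend on $t$ or on the algorithm, which may know $A$ and $C$.*

*Proof.* We construct the classifiers and then compare a run with a reference run that is independent of where the AXp's are hidden.

**Features.** Put $b=2\lceil(\log m)/2\rceil$ and $L=m^6$. Let $d$ be the least integer such that
$$D:=\binom{b}{b/2}^{d}\ge\rho\, m^{15k}.$$
Then $d\ge2$ and $D\le4\rho\, m^{15k+1}$. Let $\ell$ be the integer with
$$\frac{kD}{3\rho}<2^\ell\le\frac{2kD}{3\rho}.$$

Take $k$ disjoint *groups* $G_1,\dots,G_k$, with union $G$. Each consists of $d$ blocks of $b$ features, so it has size $g=bd=(1+o(1))\log D$. The hypotheses give $kg\le(1-\gamma+o(1))m$ and $\ell=O(k\log m)=o(m)$. There is thus room outside $G$ for $\ell$ disjoint *multiplier pairs* of features. Split the remaining features into $p$ *padding pairs*, leaving at most one unused.

Within a group we use the standard block-majority construction (see, e.g., Miltersen, Radhakrishnan, and Wegener 2005). An *overload* is a set of $b/2+1$ features from one block. A *selector* is a set with exactly $b/2$ features from each block of the group. The $D$ selectors are the maximal subsets of the group containing no overload. Two selectors are *adjacent* if they differ by exchanging one feature.

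**The classifier.** Make the following uniform, independent choices.

* In each group, choose $L$ distinct selectors, called *doors*.
* In each group, choose one of its doors as the *key*. Let $H$ be the union of the keys.
* Choose one feature from each padding pair. Let $R$ be the resulting set.

Some group has two adjacent doors with probability at most $kL^2m^2/(D-1)=o(1)$. Our distribution is conditioned on this not happening.

Define $f(S)=1$ if and only if both of the following hold.

1. For every $j$, the set $S\cap G_j$ contains an overload or a door.
2. If $S\cap G=H$, then $S$ contains $R$ and meets every multiplier pair.

No proper subset of $H$ satisfies condition 1, so $f$ is monotone. Take Boolean features, let $\kappa(\mathbf x)=f(\{i:x_i=1\})$, and let $\mathbf v$ be the all-ones point. Then $S$ is sufficient exactly when $f(S)=1$.

**Its explanations.** There are two kinds of AXp.

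* An *ordinary* AXp is a union, other than $H$, of one overload or door from each group. A group has at most $d2^b\le4m^2$ overloads, so there are at most $m^{7k}$ ordinary AXp's.
* A *hidden* AXp consists of $H\cup R$ and one feature from each multiplier pair. There are $2^\ell\ge m^{15k}/3$ of these.

Hence all but an $o(1)$ fraction of the AXp's are hidden.

A proper subset of a selector lies in two adjacent selectors, at least one of which is not a door. So every set violating condition 1 is disjoint from $G_j\setminus\sigma$ for some $j$ and some non-door selector $\sigma$ of $G_j$. These $k(D-L)$ sets are CXp's. The other CXp's consist of $G\setminus H$ together with either one feature of $R$ or one multiplier pair. Thus
$$C=k(D-L)+p+\ell=(1-o(1))kD,\qquad C\le kD.$$
For large $m$ it follows that $C/A\in[\rho,4\rho]$ and $N\le kD(1+1/\rho)$. Neither $A$ nor $C$ depends on the random choices.

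**The oracle.** To *probe* a selector is to check whether it is a door. Fix an order on sets. On input $S$, the *reference oracle* treats the groups in turn. If $S\cap G_j$ contains an overload, it picks the first such overload and moves on. Otherwise it probes the first selector $\sigma\supseteq S\cap G_j$ and acts as follows.

* If $\sigma$ is not a door, it returns $G_j\setminus\sigma$.
* If $\sigma$ is a door and $S\cap G_j\ne\sigma$, it returns $G_j\setminus\sigma'$, where $\sigma'$ is the first selector adjacent to $\sigma$ that contains $S\cap G_j$.
* If $\sigma$ is a door and $S\cap G_j=\sigma$, it picks $\sigma$ and moves on.

If it passes all groups, it returns the union of its picks.

These answers are valid whenever $S\cap G\ne H$. The actual oracle gives them in that case, and gives any valid answer otherwise.

Fix the algorithm's random choices and run it for $q=\lceil tN\rceil$ calls with the reference oracle. Let $E$ be the event that some call has $S\cap G=H$. Outside $E$, the actual run equals this reference run and finds no hidden AXp. Given the doors, the reference run is independent of the keys and of $R$.

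The reference run is defined even when doors are adjacent. We analyze it without the conditioning, which changes any probability by only $o(1)$.

**The probability of $E$.** Let $x_j$ be the number of distinct selectors probed in group $j$. Each call probes at most one non-door, so
$$\frac1{kD}\sum_jx_j\le\frac{q+kL}{kD}\le t+\frac2\rho. \tag{3}$$

For the analysis, probe all remaining selectors after the run. Let $B_j(x)$ count the doors among the first $x$ distinct probes in group $j$. Although probes are adaptive, their outcomes in a group form a uniformly random word of length $D$ with $L$ ones. Hence $B_j(x)/L$ has mean $x/D$ and variance at most $1/L$.

Put $\eta_j=\max_{0\le x\le D}(B_j(x)/L-x/D)$. Over the $m^2$ points $\lceil iD/m^2\rceil$, $1\le i\le m^2$, the expected largest absolute deviation is at most $\sqrt{m^2/L}=m^{-2}$. Since $B_j$ is nondecreasing,
$$\mathbb E\eta_j\le m^{-2}+m^{-2}+1/D\le3m^{-2}.$$

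The event $E$ requires every key to have been probed, and each key is an independent uniform door of its group. Therefore
$$\Pr[E]\le\mathbb E\prod_j\frac{B_j(x_j)}L\le\mathbb E\prod_j\frac{x_j}D+\sum_j\mathbb E\eta_j\le t^k+\frac{2k}\rho+\frac{3k}{m^2}.$$
The second inequality holds because all factors lie in $[0,1]$. The third uses (3), the AM–GM inequality, and $\min(1,t+\delta)^k\le t^k+k\delta$. Thus $\Pr[E]\le t^k+o(1)$.

**The error.** Let $y$ be the estimate of the reference run and put $z=2y-\mathbf 1$. Let $s_i=1$ for $i\in H\cup R$, and $s_i=-1$ otherwise. Outside the multiplier pairs, $\mathrm{ffa}(i)=(1+s_i)/2+o(1)$ uniformly in $i$. Writing $P$ for the set of padding features, we obtain
$$\mathrm{err}\ge\frac12-o(1)-\frac1{2m}\Big(\sum_j|\langle z,s\rangle_{G_j}|+|\langle z,s\rangle_P|\Big), \tag{4}$$
where a subscript restricts the inner product to those coordinates.

Since $R$ is independent of $z$, we have $\mathbb E|\langle z,s\rangle_P|\le\sqrt{2m}$.

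Now view the selectors of $G_j$ as $\pm1$ vectors. The squared inner product of two independent uniform selectors has mean $d(b+b/(b-1))\le2g$. Requiring them to be distinct only lowers this mean. The Gram matrix $\Gamma$ of the $L$ doors therefore satisfies $\mathbb E\|\Gamma\|_F^2\le Lg^2+2L^2g$. For every $z\in[-1,1]^g$,
$$\sum_{\text{doors }\sigma}\langle z,\sigma\rangle^2\le g\|\Gamma\|_F.$$
Averaging over the key gives
$$\mathbb E|\langle z,s\rangle_{G_j}|\le g\,(1/L+2/g)^{1/4}=o(g).$$

By Markov's inequality, the last term of (4) is $o(1)$ with probability $1-o(1)$. Together with the bound on $\Pr[E]$, this proves the theorem. ∎

**Corollary 1.** *Fix $t<1$ and $\gamma>0$, and let $\rho\to\infty$ with $\log\rho\le(1-\gamma)m$. Every deterministic algorithm has coverage $o(1)$ and error at least $1/2-o(1)$ at time $t$, for some instance in $\mathcal I(m,\rho)$ and some oracle.*

*Proof.* Take $k=1$. The event in Theorem 1 then has positive probability over the instance alone. ∎

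This applies to MARCO with any deterministic hitting set enumerator and any deterministic switching rule.

### 3.2 Enumerating by Weight and Random Priority

To find AXp's early, an algorithm must postpone candidates that would only yield CXp's. It cannot recognize them beforehand, so we give each candidate a random label and prefer small labels. The danger is that reaching one AXp may require many candidates in succession, each of which must draw a small label.

We control this danger with weights. When a randomly chosen candidate turns out to be sufficient, all its subsets gain weight. Once the open subsets of a candidate have enough total weight, it is called regardless of its label.

Algorithm 1 gives the details. It takes an integer parameter $\lambda\ge2$ and needs no time limit. A candidate $Z$ is *heavy* if
$$\sum_{S\subseteq Z,\ S\text{ open}}w(S)>1.$$

**Algorithm 1: Weighted Explanation Enumeration**

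```
 1: procedure WeightedXpEnum(λ)
 2:   for each S ⊆ F do
 3:     w(S) ← λ·2^(−m)
 4:     u(S) ← an independent uniform label in [0,1]
 5:   while there is a candidate do
 6:     if there is a heavy candidate then                  ▷ heavy call
 7:       call the first heavy candidate in a fixed order
 8:     else                                                ▷ light call
 9:       call the candidate Z with the least label u(Z)
10:       if the answer is an AXp then
11:         w(S) ← λ·w(S) for every S ⊆ Z
12:     record the answer and update the empirical estimate
```

Put $K=\lfloor m/\log\lambda\rfloor$.

**Lemma 1.** *In every run of Algorithm 1:*

*(a) all but at most $\lambda(A+1)$ calls are light calls that return a CXp;*

*(b) for each AXp $X$, at most $K$ light calls are made on supersets of $X$.*

*Proof.* (a) The total weight of the open sets starts at $\lambda$. It increases only when a light call returns an AXp, and then by at most $\lambda-1$. If a heavy call on $Z$ returns a CXp, no subset of $Z$ remains open, so the total drops by more than 1. There are therefore at most $\lambda+(\lambda-1)A$ such calls. Adding the at most $A$ calls that return AXp's gives the claim.

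(b) A superset of $X$ can be called only while $X$ is unknown, and hence open. Each light call on such a set returns an AXp and multiplies $w(X)$ by $\lambda$. Just before the $h$-th such call, $w(X)=\lambda^h2^{-m}$. The called set is not heavy, so $\lambda^h2^{-m}\le1$. ∎

Lemma 1 does not by itself bound a probability, because the candidates that survive for a long time are biased toward large labels. We deal with this by a change of measure.

**Theorem 2.** *Consider any instance, any oracle, any AXp $X$, and any integer $q$ with $\lambda(A+1)\le q\le N$. Algorithm 1 finds $X$ within $q$ calls with probability at least*
$$\left(\frac{q-\lambda(A+1)+1}{C+1}\right)^{K}.$$
*The same quantity is a lower bound on its expected coverage.*

*Proof.* Fix any randomness of the oracle, so that its answers are determined by the sequence of calls. We ignore ties between labels, which have probability zero.

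Condition on the labels of all sets that do not contain $X$. These include the complements of all CXp's. Put $r=q-\lambda(A+1)$, so that $0\le r<C$. Let $\tau$ be the $(r+1)$-st smallest label among those $C$ complements.

Call a run *good* if every light call, up to and including the call that returns $X$, has label below $\tau$. At most $r$ of these light calls return a CXp. By Lemma 1(a), a good run finds $X$ within $q$ calls.

Let $\mathsf P$ be the true law of the remaining labels, those of the supersets of $X$. Let $\mathsf Q$ be the law under which they are independent and uniform on $[0,\tau)$. As long as $X$ is unknown, it is open and lies in some candidate. Under $\mathsf Q$, that candidate has label below $\tau$. Hence $\mathsf Q[\text{good}]=1$.

Let $T$ be a possible sequence of calls ending with the return of $X$. Let $E_T$ be the event that the run is good and begins with $T$. The sequence $T$ determines the weights, the candidates, and the type of call at each step. So $E_T$ only requires that, at each light step, the called set has a label below $\tau$ and below those of all other candidates.

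Let $J$ be the family of supersets of $X$ on which $T$ makes light calls. By Lemma 1(b), $|J|\le K$. Fix their labels $u_J$. The requirements involving only labels fixed so far hold on some region $\Omega\subseteq[0,\tau)^J$.

For every other superset $Z$ of $X$, the sole requirement is $u(Z)>\theta_Z$. Here $\theta_Z$ is the largest label of a light call made while $Z$ was a candidate, or 0 if there was none. It depends only on the labels already fixed, and lies in $[0,\tau)$ when $u_J\in\Omega$. Consequently,
$$\mathsf P[E_T]=\int_\Omega\prod_Z(1-\theta_Z)\,du_J,\qquad
\mathsf Q[E_T]=\tau^{-|J|}\int_\Omega\prod_Z\Big(1-\frac{\theta_Z}\tau\Big)\,du_J.$$

Comparing the factors gives $\mathsf P[E_T]\ge\tau^K\mathsf Q[E_T]$. The events $E_T$ partition the good runs, so $\mathsf P[\text{good}]\ge\tau^K$.

Finally, remove the conditioning. As an order statistic of $C$ uniform variables, $\tau$ has mean $(r+1)/(C+1)$. Jensen's inequality gives the stated probability. Averaging over $X$ gives the bound on coverage. ∎

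Even with no knowledge of the imbalance, the algorithm has a guarantee on every instance.

**Corollary 2.** *Let $\lambda=2$ and $0<\varepsilon\le1$. On every instance, Algorithm 1 has expected error at most $\varepsilon$ at time $1-\varepsilon^2/(8m)$.*

*Proof.* Let $e=N-q\le\varepsilon^2N/(8m)$ be the number of remaining calls. If $e\le\varepsilon A$, apply (1) and (2). Otherwise $e\ge1$ and $A<e/\varepsilon\le N/8$. Thus $C\ge N/2$ and $q\ge2(A+1)$. Theorem 2 with $K=m$ and Bernoulli's inequality give
$$\mathbb E[1-\mathrm{cov}]\le m\,\frac{e+A+2}{C+1}\le\frac{8me}{\varepsilon N}\le\varepsilon.$$
Now apply (1). ∎

**Remark.** Algorithm 1 is MARCO targeting CXp's throughout, with a particular order on the hitting sets. It finishes in the same $N$ calls. Our guarantees count only those calls. A direct implementation of the weights and labels takes exponential time.

## 4 The Optimal Curves

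We now put the two bounds together.

**Theorem 3.** *Fix $t\in[0,1)$.*

1. *If $\rho=2^{\beta m}$, where $\beta\in(0,1)$ is fixed and $1/\beta$ is not an integer, then*
$$\mathrm{Cov}(m,\rho,t)\longrightarrow t^{\lfloor1/\beta\rfloor}.$$
2. *If $\rho\to\infty$ and $\log\rho=o(m)$, then*
$$\mathrm{Cov}(m,\rho,t)\longrightarrow0,\qquad\mathrm{Err}(m,\rho,t)\longrightarrow\tfrac12.$$
3. *If $\log\rho=o(m)$ and $\log\rho/\sqrt{m\log m}\to\infty$, then for every fixed $x>0$,*
$$\mathrm{Cov}\Big(m,\rho,1-\frac{x\log\rho}m\Big)\longrightarrow e^{-x}.$$

*In each case, if $\pi$ is the limit of $\mathrm{Cov}$, then at the same time point*
$$\frac{1-\pi}2-o(1)\le\mathrm{Err}\le1-\pi+o(1).$$

*Proof.* Averaging over the distribution in Theorem 1 gives, for every admissible $k$ and uniformly in $t$,
$$\mathrm{Cov}\le t^k+o(1),\qquad\mathrm{Err}\ge\frac{1-t^k}2-o(1). \tag{5}$$

In cases 1 and 3, run Algorithm 1 with $\lambda=\lfloor\rho/m^2\rfloor$. Then $\lambda(A+1)\le2C/m^2$ and $q\ge tC$. For $t\ge2/m^2$, Theorem 2 applies and its base is at least $t-2/m^2$. Since $1\le K\le m$, Theorem 2 and (1) yield
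$$\mathrm{Cov}\ge t^K-\frac2m,\qquad\mathrm{Err}\le1-t^K+\frac2m. \tag{6}$$
For smaller $t$ these inequalities are trivial.

In case 1, $K=\lfloor1/\beta\rfloor$ for large $m$. The same value is admissible for $k$, because $\beta\lfloor1/\beta\rfloor<1$. Compare (5) and (6).

In case 2, take $k=\lfloor\min(m/\log\rho,\ \rho,\ \sqrt m)^{1/2}\rfloor$. This is admissible and tends to infinity, so $t^k\to0$ in (5). The constant estimate $1/2$ shows that $\mathrm{Err}\le1/2$.

In case 3, $K=(1+o(1))m/\log\rho$, so the power in (6) tends to $e^{-x}$. For each $\gamma\in(0,1)$, the value $k=\lfloor(1-\gamma)m/\log\rho\rfloor$ is admissible, and the power in (5) tends to $e^{-(1-\gamma)x}$. Let $\gamma\to0$. ∎

**Number of AXp's.** For exponential imbalance, the optimal curve changes in jumps. It is $t$ for $1/2<\beta<1$, then $t^2$ for $1/3<\beta<1/2$, then $t^3$, and so on. By Corollary 1, each of these curves requires randomization. None requires a change of phase.

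**Errors.** A small expected error can be guaranteed with a constant fraction of the run remaining when the imbalance is bounded or exponential. It cannot be guaranteed in between. In the range of case 3, the fraction that can be saved for a fixed error in $(0,1/2)$ is $\Theta(\log\rho/m)$.

**Summary.** For unbounded, subexponential imbalance, no rule for choosing candidates or switching phases ensures early convergence. This is consistent with the experiments of Yu, Farr, Ignatiev, and Stuckey (2023), which concern trained tree ensembles and measure running time. In this range, a proof of the behavior they observe would have to use something beyond duality, such as the structure of the classifiers or the workings and costs of individual calls.

## 5 Conclusions

The worst-case anytime curve of explanation enumeration has a simple form. With $2^{\beta m}$ CXp's per AXp, the optimal coverage is $t^{\lfloor1/\beta\rfloor}$, and a weighted random order of hitting sets attains it. With unbounded but subexponential imbalance, approximating FFA requires asymptotically as many calls as a complete enumeration.

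Several questions remain. Our bounds on the FFA error differ by a factor of two, and we have not settled the transition points where $1/\beta$ is an integer. We also do not know the exact order of the fraction that can be saved below the range of Theorem 3(3). Finally, it would be useful to know whether approximate model counting can maintain the weights of Algorithm 1 cheaply enough for practical use.

## References

Angluin, D. 1988. Queries and Concept Learning. *Machine Learning*, 2(4): 319–342.

Bioch, J. C.; and Ibaraki, T. 1995. Complexity of Identification and Dualization of Positive Boolean Functions. *Information and Computation*, 123(1): 50–63.

Biradar, G.; Izza, Y.; Lobo, E.; Viswanathan, V.; and Zick, Y. 2023. Axiomatic Aggregations of Abductive Explanations. arXiv:2310.03131.

Clarkson, K. L. 1995. Las Vegas Algorithms for Linear and Integer Programming When the Dimension Is Small. *J. ACM*, 42(2): 488–499.

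Clinch, K.; Gaspers, S.; Mackenzie, S.; and Wang, Q. 2026. Faster Exponential-Time Approximate Counting via Bounded Self-Reductions. arXiv:2607.06393.

Gunopulos, D.; Khardon, R.; Mannila, H.; Saluja, S.; Toivonen, H.; and Sharma, R. S. 2003. Discovering All Most Specific Sentences. *ACM Trans. Database Syst.*, 28(2): 140–174.

Ignatiev, A.; Narodytska, N.; Asher, N.; and Marques-Silva, J. 2020. From Contrastive to Abductive Explanations and Back Again. In *AI\*IA*, 335–355.

Ignatiev, A.; Narodytska, N.; and Marques-Silva, J. 2019. Abduction-Based Explanations for Machine Learning Models. In *AAAI*, 1511–1519.

Liffiton, M. H.; Previti, A.; Malik, A.; and Marques-Silva, J. 2016. Fast, Flexible MUS Enumeration. *Constraints*, 21(2): 223–250.

Littlestone, N. 1988. Learning Quickly When Irrelevant Attributes Abound: A New Linear-Threshold Algorithm. *Machine Learning*, 2(4): 285–318.

Miltersen, P. B.; Radhakrishnan, J.; and Wegener, I. 2005. On Converting CNF to DNF. *Theoret. Comput. Sci.*, 347: 325–335.

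Shih, A.; Choi, A.; and Darwiche, A. 2018. A Symbolic Approach to Explaining Bayesian Network Classifiers. In *IJCAI*, 5103–5111.

Yu, J.; Farr, G.; Ignatiev, A.; and Stuckey, P. J. 2023. Anytime Approximate Formal Feature Attribution. arXiv:2312.06973.

Yu, J.; Ignatiev, A.; and Stuckey, P. J. 2023. On Formal Feature Attribution and Its Approximation. arXiv:2307.03380.
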